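\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Relation}{Relation}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\ls}{\lambda_{\star}}
\newcommand{\Op}{O_{\prec}}

\title{Measure Transformed Quasi Score Test with Many Parameters\\ and Arbitrary Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the distribution of the measure transformed Gaussian quasi score test (MT-GQST) statistic when the number of parameters $m$ may be comparable to the sample size $N$ and the alternative need not be local. Todros obtained a non-central chi-squared limit for fixed $m$ and alternatives at distance $1/\sqrt N$. Under dimension-free moment and small-ball conditions, we show that an explicitly shifted and rescaled non-central chi-squared law approximates the statistic with error $O(N^{-1/34})$. The bound is uniform over the null hypothesis, all alternatives and all $m\le\gamma N$, where $\gamma<1$. The entries of the score may be dependent and asymmetric. The shift and scale are obtained from a matrix fixed-point equation, and the shift contains a cubic term that is negligible for independent entries. A companion bound needs only fourth moments and contains the original theorem. In a Gaussian correlation detection problem, the cubic term changes the limiting false-alarm rate.
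\end{abstract}

\section{Introduction}
Quasi score tests replace the likelihood in Rao's test by a working model \cite{White}. The MT-GQST of Todros \cite{Todros} uses a Gaussian working model after the data have been weighted by a non-negative MT-function, which can suppress outliers. The main theorem of \cite{Todros} gives a non-central chi-squared limit for its statistic. That theorem fixes the dimension $m$ and lets the alternative approach the null at the rate $1/\sqrt N$. Both restrictions matter in array processing, where the covariance of $p$ sensors has $p^2$ parameters and a mismatch need not be small.

The statistic is a monotone function of Hotelling's $T^2$ computed from the weighted scores, so results on $T^2$ apply to it. In fixed dimension and under the null, Wang and Zhou \cite{WZ} characterized the chi-squared limit, and Liu, Shao, Shi and Xu \cite{LSSX} obtained sharp error bounds. Pinelis and Molzon \cite{PM} gave normal approximations under a fixed alternative. Peng and Schick \cite{PS} treated quadratic forms of increasing dimension and contiguous alternatives, in regimes where estimating the covariance has no effect on the limit.

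The closest results concern $m$ proportional to $N$. The null limit was found by Pan and Zhou \cite{PZ} for vectors with i.i.d.\ entries. Li, Pan and Zhou \cite{LPZ} obtained sharp tail conditions for that model, and showed that asymmetric heavy tails produce a positive bias. Boot and Ligtenberg \cite{BL} allow dependent entries under an invariance assumption. These hypotheses generally fail for the MT-GQST, whose scores are quadratic polynomials of one observation multiplied by a common random weight.

Here we assume neither independence of the entries nor symmetry. Theorem \ref{Main} gives a single approximation for every alternative and every $m\le\gamma N$, with explicit location and scale. To our knowledge, the limit law for such scores in proportional dimension has not been given before, even under the null. The theorem assumes moments of all orders and a small-ball bound. Proposition \ref{Four} assumes only fourth moments, and covers the range in which $m$ and the non-centrality are both $o(N)$. It implies the theorem of \cite{Todros} without its Fisher information condition.

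Several ideas in the proofs are borrowed. The martingale decomposition of a resolvent is standard \cite{BS}, \cite{PZ}. El Karoui and K\"osters \cite{EK} observed that control of linear forms suffices for quadratic forms of a resolvent to concentrate. Fixed-point approximations of resolvents are developed in \cite{LC} under concentration assumptions, and our equation has the form of Maronna's scatter equation \cite{Maronna}. The Gaussian behavior of leave-one-out residuals is familiar from the cavity method \cite{EBBLY}. Lindeberg's replacement is applied to squared norms of sums in \cite{XZW}.

Section \ref{Review} recalls the test, and Section \ref{Analysis} states the results. Section \ref{Example} applies them to correlation detection, and Section \ref{Conclusion} lists their limitations. All proofs are in the appendices.

\section{Measure transformed GQST: Review}\label{Review}
Let $X\in\mathbb C^p$ have law $P_\theta$, $\theta\in\Theta\subseteq\mathbb R^m$. An MT-function is a function $u\ge0$ with $0<\E_\theta u(X)<\infty$. The mean and covariance of $X$ under the measure $u\,dP_\theta/\E_\theta u(X)$ are the MT-mean and MT-covariance. They are taken to be known functions of $\theta$, the latter positive definite. Let $\phi^{(u)}(x;\theta)$ be the circular Gaussian density with these moments, and let $\psi_u=\nabla_\theta\log\phi^{(u)}$. The entries of $\psi_u$ are polynomials of degree at most two in the real and imaginary parts of $x$. Their expectations under the transformed measure therefore equal their Gaussian expectations, so
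\begin{equation}\label{unbiased}
\E_\theta[u(X)\psi_u(X;\theta)]=0 .
\end{equation}

Given i.i.d.\ samples $X_1,\dots,X_N$, put $Y_i=u(X_i)\psi_u(X_i;\theta_0)$. The MT-GQST rejects $H_0:\theta=\theta_0$ for large values of
\begin{equation}\label{stat}
T_u=\Big(\sum_iY_i\Big)^T\Big(\sum_iY_iY_i^T\Big)^{-1}\Big(\sum_iY_i\Big).
\end{equation}
We set $T_u=0$ if the matrix is singular.

Let $G_u=\E_{\theta_0}[Y_1Y_1^T]$ and $F_u=-\E_{\theta_0}[u(X)\nabla_\theta\psi_u(X;\theta_0)]$. Theorem 1 of \cite{Todros} states that, for a fixed model with compact $\Theta$ and $\theta=\theta_0+h/\sqrt N$,
\begin{equation}\label{old}
T_u\xrightarrow{D}\chi^2_m\big(h^TF_uG_u^{-1}F_uh\big).
\end{equation}
Its conditions are twice continuous differentiability of the MT-mean and MT-covariance (A-3), boundedness of $\E_\theta[u^4(X)(1+|X|^8)]$ (A-4), a bounded non-singular score covariance (A-5), a.e.\ continuity of the density in $\theta$ (A-6), and bounded Fisher information (A-7).

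\section{Performance analysis in arbitrary dimension}\label{Analysis}
The bounds below hold at a finite sample size, so the model, $u$ and $\theta$ may all depend on $N$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\xi\|_q=(\E|\xi|^q)^{1/q}$. The Kolmogorov distance between the laws of two random variables is denoted by $\rho$.

\subsection{Regularity conditions}
Let $Y,Y'$ be independent copies of $Y_1$ under the true parameter $\theta$. Throughout, $Y$ has a finite non-singular covariance matrix. Define
\[
\mu=\E Y,\qquad \lambda=N\mu^T(\E YY^T)^{-1}\mu .
\]
Let $\cL$ be the set of non-zero random variables of the form $a_0+a^TY$. We use the following conditions.
\begin{itemize}
\item[(B-1)] $\|\ell\|_4\le K_4\|\ell\|_2$ for all $\ell\in\cL$.
\item[(B-2)] $\|\ell\|_q\le K_q\|\ell\|_2$ for all $\ell\in\cL$ and all $2\le q<\infty$.
\item[(B-3)] $m\le\gamma N$ and $\Pr[|\ell|\le t_0\|\ell\|_2]\le\delta$ for all $\ell\in\cL$, where $t_0>0$, $\delta<1/2$ and $\gamma+\delta<1$.
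\end{itemize}
The constants $K_q$ may grow arbitrarily fast in $q$. A restriction such as $\gamma+\delta<1$ is unavoidable. Indeed, if $u(X)=0$ with probability $\delta$, only about $(1-\delta)N$ scores are non-zero, and the matrix in (\ref{stat}) is singular once $m$ exceeds their number.

\subsection{The location and scale parameters}
Inverting the empirical matrix in (\ref{stat}) down-weights large scores. This effect is described by a deterministic weight $v$, which acts in addition to $u$.

\begin{Proposition}[The induced weight]\label{Weight}
Assume B-1, and either B-3 or $m\le N/(8K_4^4)$. There is a unique positive definite matrix $A$ such that
\begin{equation}\label{fixed}
A^{-1}=\E[v(Y)YY^T],\qquad v(y)=\frac1{1+y^TAy/N}.
\end{equation}
It satisfies $\E v(Y)=1-m/N$. On $L^2$ of the law of $Y$, the operator
\[
(\cK f)(y)=N^{-1}v(y)\,\E[v(Y)(y^TAY)^2f(Y)]
\]
is positive semidefinite, with $\cK1=1-v$ and $\|\cK\|\le1-c$. Here $c>0$ depends only on the constants in the conditions. [Proof: Appendix \ref{AppWeight}.]
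\end{Proposition}

Write $v=v(Y)$, and let a prime denote evaluation at $Y'$. Put
\[
\beta=A\,\E[vY],\qquad e=1-\beta^TY,\qquad \varphi=ve^2,\qquad g=(I-\cK)^{-1}\varphi .
\]
The parameters of the approximation are
\begin{align}
\ls&=N\,\E[vY]^TA\,\E[vY],\label{lstar}\\
\kappa&=N^{-1}\E\big[v^2v'^2\,ee'\,(Y^TAY')^3\big],\label{kappa}\\
\sigma^2&=N\big(\Var g+2\E[\varphi\,\cK g]\big).\label{sigma}
\end{align}
The term $\kappa$, which we use only under B-2, is a weighted version of Mardia's skewness \cite{Mardia}. It is non-negative because $(y^TAy')^3$ is a positive semidefinite kernel.

\subsection{Distribution of the test-statistic}
When $m+\lambda=o(N)$, it suffices to replace $\lambda$ by $\ls$.

\begin{Proposition}[Distribution under fourth moments]\label{Four}
Assume B-1 and $m\le N/(8K_4^4)$. With $C$ depending only on $K_4$,
\[
\rho\big(T_u,\chi^2_m(\ls)\big)\le C\Big(\frac{m+\lambda}N\Big)^{1/14},\qquad
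\big|\sqrt{\ls}-\sqrt\lambda\big|\le\frac{Cm}{\sqrt N}.
\]
[Proof: Appendix \ref{AppFour}.]
\end{Proposition}

The main result removes the restriction on $\lambda$ and allows $m$ to be proportional to $N$.

\begin{Theorem}[Distribution under arbitrary alternatives]\label{Main}
Assume B-2 and B-3. Then $\sigma>0$ and
\begin{equation}\label{main}
\rho\left(\frac{T_u-m-\ls-\kappa}{\sigma},\ \frac{\chi^2_m(\lambda)-m-\lambda}{\sqrt{2m+4\lambda}}\right)\le CN^{-1/34},
\end{equation}
where $C$ depends only on $(K_q)$, $t_0$, $\delta$ and $\gamma$. [Proof: Appendix \ref{AppMain}.]
\end{Theorem}

Thus (\ref{main}) gives the rejection probability at every threshold, uniformly over all $\theta$ and $u$ that satisfy the conditions with the same constants. The second law in (\ref{main}) tends to $\mathcal N(0,1)$ as $m+\lambda\to\infty$. At the other end of the range we recover the earlier result.

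\begin{Corollary}[Fixed dimension and local alternatives]\label{Old}
The limit (\ref{old}) holds under A-3--A-6 alone. [Proof: Appendix \ref{AppRest}.]
\end{Corollary}

\subsection{Verification of the conditions}
For log-concave data the conditions hold with constants that do not depend on the model or on the alternative.

\begin{Proposition}[Log-concave observations]\label{LogConcave}
Let $X$ have a log-concave density under $P_\theta$, and let $u(x)=(1+|x|^2/\omega^2)^{-1}$ with $\E|X|^2\le\omega^2\le\infty$. If $m\le\gamma N$ for some $\gamma<1$, then B-2 and B-3 hold with constants depending only on $\gamma$. [Proof: Appendix \ref{AppRest}.]
\end{Proposition}

The choice $\omega=\infty$ gives the ordinary GQST. For finite $\omega$, both $u(x)$ and $u(x)|x|^2$ are bounded, which is the robustness requirement of \cite{Todros}.

\section{Example}\label{Example}
Consider detecting correlation between $p$ calibrated sensors. Let $X$ be circular Gaussian with zero mean and unit variances. The parameter consists of the real and imaginary parts of the off-diagonal covariances, so $m=p(p-1)$ and $\theta_0=0$. Take $u\equiv1$ and let $m/N\to\gamma_0\in(0,1)$. Theorem \ref{Main} applies by Proposition \ref{LogConcave}. We evaluate it under $H_0$.

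After normalization, $Y$ consists of the real and imaginary parts of $\sqrt2X_j\bar X_k$, $j<k$, where subscripts now index sensors. Phase changes of the sensors rotate these coordinate pairs through distinct characters, and permutations of the sensors act transitively on the pairs. By uniqueness, $A$ commutes with these maps. Hence $A=aI$ and $\E[vY]=0$. It follows that $\ls=0$, $e=1$, $\varphi=v$ and $g=1$.

Since $|Y|^2/m\to1$ in probability and $\E v=1-m/N$, we have $v\to1-\gamma_0$ in probability and $a\to(1-\gamma_0)^{-1}$. Moreover,
\[
\frac{Y^TY'}p=\frac{|X^HX'|^2}p-\frac1p\sum_j|X_j|^2|X'_j|^2\xrightarrow{D}\mathcal E-1,
\]
where $\mathcal E$ is standard exponential. All moments converge by B-2, and $\E(\mathcal E-1)^3=2$. Therefore $\kappa\sim2\gamma_0(1-\gamma_0)\sqrt m$ and $\sigma^2=2N\E[v(1-v)]\sim2m(1-\gamma_0)$. Theorem \ref{Main} gives
\[
\frac{T_u-m}{\sqrt{2m(1-\gamma_0)}}\xrightarrow{D}\mathcal N\Big(\gamma_0\sqrt{2(1-\gamma_0)},\,1\Big).
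\]
For scores with i.i.d.\ entries and a finite fourth moment, the limit is $\mathcal N(0,1)$ \cite{PZ}. At $\gamma_0=1/2$, a threshold set from that limit for size $0.05$ has limiting size about $0.126$. Thus $\kappa$ cannot be dropped, even for Gaussian data and a correctly specified model.

\section{Conclusion}\label{Conclusion}
After an explicit change of location and scale, the non-central chi-squared law describes the MT-GQST under every alternative and in dimensions proportional to the sample size. We have not optimized the exponents $1/14$ and $1/34$, or the number of moments in B-2. The MT-function is non-random, as in (\ref{old}). The parameters (\ref{lstar})--(\ref{sigma}) depend on the law of the score, and estimating them from the data is not addressed here.

\appendix
\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

All statements are invariant under invertible linear maps of $Y$, so we assume $\E YY^T=I$. Then $\lambda=N|\mu|^2$ and $|\mu|<1$. Put
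\[
d=m+\lambda,\qquad\zeta=d/N\ge1/N,\qquad\eps=N^{-1/2},\qquad\eta=N^{-2}.
\]
Positive constants $c,C$ depend only on the constants in the conditions. When bounding $\rho$ we may assume that $N$ is large.

If B-1 holds and $m\le N/(8K_4^4)$, the Paley--Zygmund inequality gives B-3, apart from the requirement $\delta<1/2$, with $t_0^2=1/2$, $\delta=1-1/(4K_4^4)$ and $\gamma=1/(8K_4^4)$. The requirement $\delta<1/2$ is used only in Proposition \ref{Scale}.

The letter $Z$ denotes either $Y$ or, once Proposition \ref{Weight} is proved, the \emph{augmented} vector $L(e,Y^T)^T$. Here $L$ is invertible and chosen so that $\E ZZ^T=I$. In both cases we define
\begin{gather*}
v_B=(1+Z^TBZ/N)^{-1},\qquad H(B)=\E[v_BZZ^T]\qquad(B\succeq0),\\
M=(\E[vZZ^T])^{-1},\qquad \cS(B)=N^{-1}M\,\E[v^2(Z^TBZ)ZZ^T]\,M,\\
\hat\Sigma=N^{-1}\sum_iZ_iZ_i^T,\qquad W=(\hat\Sigma+\eta I)^{-1}.
\end{gather*}
A superscript $(i)$ means that sample $i$ is deleted, keeping the divisor $N$. We write $v_i=v(Y_i)$ and $\hat v_i=(1+Z_i^TW^{(i)}Z_i/N)^{-1}$.

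\subsection{Proof of Proposition \ref{Weight}:}\label{AppWeight}
Take $Z=Y$. Suppose that $0\preceq B\preceq H(B)^{-1}$. Then $N(1-\E v_B)=\tr[BH(B)]\le m$, so $\E v_B\ge1-\gamma>\delta$. Relation (\ref{R3}) gives $\tr B\le CN$, and then (\ref{R2}) gives $H(B)^{-1}\preceq CI$.

The map $B\mapsto H(B)^{-1}$ is increasing and $H(B)\preceq I$. Its iterates starting from $I$ therefore increase, and they are bounded by the preceding paragraph. Their limit solves (\ref{fixed}). Every solution satisfies $I\preceq A\preceq CI$ and $N(1-\E v)=m$ by the same argument. Lemma \ref{Stable} with $a=0$ gives uniqueness.

The operator $\cK$ has a positive semidefinite kernel and finite rank, and (\ref{fixed}) gives $\cK1=1-v$. It is the composition of $f\mapsto A\E[vfYY^T]A$ with $B\mapsto vY^TBY/N$. Composition in the other order gives $\cS$, so the two have the same non-zero eigenvalues. Lemma \ref{Linear} yields $\|\cK\|\le1-c$. \qed

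\medskip
We record some consequences. By the definition of $\beta$,
\begin{equation}\label{tau}
\E[veY]=0,\qquad \tau:=\E[ve^2]=\E[ve]=1-(m+\ls)/N>0.
\end{equation}
Put $\bar e=e/\sqrt\tau$. By (\ref{R2}), $1\le\|\bar e\|_2\le C$, and $I\preceq M\preceq CI$ for both choices of $Z$. For the augmented vector, $M=L^{-T}\operatorname{diag}(\tau^{-1},A)L^{-1}$, so
\begin{equation}\label{block}
Z^TMZ'=Y^TAY'+\bar e\bar e',\qquad Z^TMZ=Y^TAY+\bar e^2 .
\end{equation}

\subsection{Proof of Proposition \ref{Four}:}\label{AppFour}
Take $Z=Y$. By (\ref{R1}), $\|1-v\|_2\le Cm/N$. Since $I-A^{-1}=\E[(1-v)YY^T]$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{near}
\|A-I\|+|\E[vY]-\mu|+|\beta-\mu|\le Cm/N .
\end{equation}
This proves the bound on $|\sqrt{\ls}-\sqrt\lambda|$. For the other bound we may assume $\zeta\le1$.

Let $\bar Y=N^{-1}\sum_iY_i$, $\hat\beta=W\bar Y$ and $\tilde T=N\bar Y^TW\bar Y\le N$. By Lemma \ref{Least}, $|T_u-\tilde T|\le C/N$ outside an event of probability $C\exp(-cN)$. Applying (\ref{Burk}) to each coordinate gives $\|\bar Y\|_4\le C\sqrt\zeta$. The same bound holds for $\hat\beta$ and $\hat\beta^{(i)}$, since on the exceptional event we may use $|\hat\beta|^2\le\|W\|\tilde T/N\le N^2$. With $U_i=1-Y_i^T\hat\beta^{(i)}$, relation (\ref{SM}) gives
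\begin{equation}\label{loo}
1-Y_i^T\hat\beta=\hat v_iU_i,\qquad
\hat\beta-\hat\beta^{(i)}=N^{-1}\hat v_iU_iW^{(i)}Y_i,\qquad
\tilde T-\tilde T^{(i)}=1-\hat v_iU_i^2 .
\end{equation}

\emph{The mean.} Since $\sum_i(1-Y_i^T\hat\beta)Y_i=N\eta\hat\beta$, we have, with $e_i=1-\beta^TY_i$,
\[
N-\tilde T=\sum_i\hat v_iU_i=\sum_i\hat v_iU_ie_i+N\eta\beta^T\hat\beta .
\]
By (\ref{tau}) and independence, $\E[v_1U_1e_1]=\tau$. The trace of (\ref{Res}), together with $\E v=1-m/N$, gives $N\E(\hat v_1-v_1)=\eta\E\tr W=O(1/N)$. Hence
\[
m+\ls-\E\tilde T=N\,\E[(\hat v_1-v_1)(U_1e_1-1)]+O(1/N).
\]
The two factors have $L^2$ norms at most $CmN^{-3/2}$, by Lemma \ref{Iso}, and $C\sqrt\zeta$. Thus
\begin{equation}\label{smallmean}
|\E\tilde T-m-\ls|\le C\sqrt d\,\zeta .
\end{equation}

\emph{The fluctuations.} We have $(W-I)^2\preceq\|W\|(W+W^{-1}-2I)$, and
\begin{align*}
\E[\bar Y^TW\bar Y]&=\E\tilde T/N\le\zeta+C\zeta^{3/2},\\
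\E[\bar Y^TW^{-1}\bar Y]&=\E(Y_1^T\bar Y)^2+\eta\E|\bar Y|^2\le\zeta+C\zeta^{3/2},\\
\E|\bar Y|^2&=\zeta-\lambda/N^2 .
\end{align*}
The first line uses (\ref{smallmean}) and the bound on $\ls$. The second uses $Y_1^T\bar Y=Y_1^T\bar Y^{(1)}+|Y_1|^2/N$, whose terms have $L^2$ norms at most $\sqrt\zeta$ and $C\zeta$. By Lemma \ref{Least} and the $L^4$ bounds above, $\E|\hat\beta-\bar Y|^2\le C\zeta^{3/2}$. By (\ref{loo}), deleting a sample changes $\hat\beta-\bar Y$ by at most $C\sqrt m/N$ in $L^2$, so this bound persists.

Let $Q=N^{-1}\sum_{i\ne j}Y_i^TY_j$ and $a_i=Y_i^T\hat\beta^{(i)}$. By (\ref{loo}),
\[
(\tilde T-Q)-(\tilde T-Q)^{(i)}=(1-\hat v_i)(1-2a_i)-\hat v_ia_i^2+2Y_i^T(\hat\beta^{(i)}-\bar Y^{(i)}).
\]
The first two terms are together at most $2(1-\hat v_i)+2a_i^2$ in absolute value, which has $L^2$ norm at most $C\zeta$. By (\ref{Burk}), $\Var(\tilde T-Q)\le CN\zeta^{3/2}$. Since $\E Q=\lambda-\lambda/N$, we obtain
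\[
\|(\tilde T-\ls+\lambda)-(m+Q)\|_2\le C\sqrt d\,\zeta^{1/4}.
\]
Lemma \ref{Lind} now gives
\begin{equation}\label{shifted}
\rho\big(T_u-\ls+\lambda,\chi^2_m(\lambda)\big)\le C\zeta^{1/14}.
\end{equation}
Finally, construct $\chi^2_m(\ls)-\ls+\lambda$ and $\chi^2_m(\lambda)$ from the same Gaussian vector. Their $L^2$ distance is $2|\sqrt{\ls}-\sqrt\lambda|\le C\sqrt{d\zeta}$. A second application of Lemma \ref{Lind} completes the proof. \qed

\subsection{Proof of Theorem \ref{Main}:}\label{AppMain}
By B-2 and (\ref{R1}), $\|Y^TAY'\|_q\le C_q\sqrt m$. Bounding $\|\cK\|$ by the Hilbert--Schmidt norm, we have in every dimension
\begin{equation}\label{crude}
\kappa\le Cm^{3/2}/N,\qquad\|\cK\|\le Cm/N,\qquad\|1-v\|_q\le C_qm/N .
\end{equation}

\emph{The case $d\le N^{19/33}$.} Since $(I-\cK)1=v$, we have $g-1=(I-\cK)^{-1}[v(e^2-1)]$. By (\ref{near}) and (\ref{crude}), both $g$ and $\varphi$ equal $1-2\mu^TY+O(\zeta)$ in $L^2$. Therefore
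\[
\Var g=4|\mu|^2+O(\zeta^{3/2}),\qquad \E[\varphi\cK g]=\E[\cK1]+O(\zeta^{3/2})=m/N+O(\zeta^{3/2}).
\]
It follows that $\kappa+|\sigma-\sqrt{2m+4\lambda}|\le C\sqrt{d\zeta}$. Lemma \ref{Lind} thus applies to
\[
S=d+\kappa+\sigma\,\frac{\chi_m^2(\lambda)-d}{\sqrt{2m+4\lambda}} .
\]
Together with (\ref{shifted}), it bounds the distance in (\ref{main}) by $C\zeta^{1/14}\le CN^{-1/33}$.

\emph{The case $d>N^{19/33}$.} For the rest of this appendix, $Z$ is augmented. Put $x=\sqrt\tau L(1,0,\dots,0)^T$, so that $x^TMx=1$, $|x|\le1$ and $Z^TMx=\bar e$. When $\hat\Sigma$ is invertible, the Schur complement formula gives
\begin{equation}\label{schur}
N-T_u=\min_b\sum_i(e_i-b^TY_i)^2=\frac{N\tau}{x^T\hat\Sigma^{-1}x}.
\end{equation}
Let $F=x^TWx$ and $s=\sigma/(\tau\sqrt N)$.

We write $\xi\prec a$, or $\xi=\Op(a)$, if $\|\xi\|_q\le C_{q,\iota}N^\iota a$ for all $q<\infty$ and $\iota>0$. For matrices this refers to the operator norm. Such bounds multiply and are preserved by conditional expectation. By B-2, if a vector $b\prec a$ is independent of $Z$, then $Z^Tb\prec a$.

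Lemma \ref{Iso} gives $F-1\prec\eps$. By (\ref{schur}), (\ref{tau}) and Lemma \ref{Least}, outside an event of probability $C/N$,
\[
|T_u-m-\ls-N\tau(F-1)|\le C\tau\big(1+N(F-1)^2\big)\prec\tau .
\]
Propositions \ref{Scale} and \ref{Mean} below then give, outside the same event,
\[
\frac{T_u-m-\ls-\kappa}\sigma=\frac{\sqrt N(F-\E F)}s+\Op(d^{-1/2}).
\]
By Proposition \ref{CLT} and Markov's inequality, the left side is within Kolmogorov distance
\[
C_\iota N^\iota\big[(N/d^2)^{1/5}+d^{-1/2}\big]\le C_\iota' N^{\iota-1/33}
\]
of $\mathcal N(0,1)$. The standardized $\chi^2_m(\lambda)$ law is within $Cd^{-1/2}$ of $\mathcal N(0,1)$. This follows from Esseen's smoothing inequality, since the $k$th cumulant of $\chi^2_m(\lambda)$ is $2^{k-1}(k-1)!(m+k\lambda)$. Taking $\iota$ small proves (\ref{main}). \qed

\medskip
Below, $\bar\varphi=v\bar e^2$ and $g_t=(I-t\cK)^{-1}\bar\varphi$ for $0\le t\le1$. Thus $s^2=\Var g_1+2\E[\bar\varphi\cK g_1]$.

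\begin{Proposition}\label{Scale}
For every $N$, $s^2\ge cd/N$.
\end{Proposition}
\begin{proof}
Let $B=\E[v^2\bar e^2YY^T]$. For a unit vector $a$, both $|\bar e|$ and $|a^TY|$ exceed $t_0$ with probability at least $1-2\delta$. Since $\E[1/v]\le C$, we have $v\ge c$ outside an event of probability $(1-2\delta)/2$. Hence $B\succeq cI$, and
\[
s^2\ge\E[\bar\varphi\cK\bar\varphi]=N^{-1}\tr(ABAB)\ge cm/N .
\]

It remains to show that $|\mu|\le Cs$. Write $\sd$ for standard deviation. As $g_1-\bar e^2=\cK g_1-(1-v)\bar e^2$, (\ref{crude}) gives $\sd(\bar e^2)\le s+Cm/N\le Cs$. Consider the factorization
\[
\bar e^2-\E\bar e^2=(\bar e-\|\bar e\|_2)(\bar e+\|\bar e\|_2).
\]
Both factors have $L^2$ norm at least $\sd(\bar e)$, and one has norm at least $1$. Applying B-3 to both gives $\sd(\bar e^2)\ge c\,\sd(\bar e)$.

By (\ref{tau}), $|\E[\bar eY]|=|\E[(1-v)\bar eY]|\le Cm/N$, so $|\mu||\E\bar e|\le\sd(\bar e)+Cm/N$. Since $1\le|\E\bar e|+\sd(\bar e)$ and $|\mu|\le1$, we conclude that $|\mu|\le2\sd(\bar e)+Cm/N\le Cs$.
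\end{proof}

In the next two proofs and in Lemma \ref{Tools}, $Z$ and $Z'$ are independent of each other and of the samples. The symbol $\E_{\rm s}$ integrates over the samples only, while $\E_Z$ and $\E_{Z'}$ integrate over the indicated vector. We put
\[
z=\eps Z,\qquad z'=\eps Z',\qquad\Delta=W-M,\qquad\alpha=\eps Y^TAY',\qquad\alpha_i=\eps Y^TAY_i .
\]
Then $z,z',\alpha,\alpha_i\prec1$, and $z^TMZ'=\alpha+\Op(\eps)$ by (\ref{block}). By (\ref{SM}), $(W-W^{(i)})b\prec\eps$ whenever $b\prec1$ is independent of the samples. By Lemma \ref{Iso}, $\hat v_i-v_i\prec\eps$.

\begin{Proposition}\label{Mean}
$\E F=1+\kappa/(N\tau)+\Op(1/N)$.
\end{Proposition}
\begin{proof}
Apply (\ref{Res}) to the $N+1$ vectors $Z_1,\dots,Z_N,Z$, keeping the divisor $N$. Taking expectations gives $\E[v_WZZ^TW]=I+O(1/N)$. By Lemma \ref{Iso}, $\vartheta:=z^T\Delta z\prec\eps$. Taylor's formula and (\ref{block}) give $v_W=v-v^2\vartheta+\Op(\eps^2)$. Substituting, and testing against fixed unit vectors, we obtain
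\begin{equation}\label{meaneq}
(I-\cS)\E\Delta=M\,\E[v^2\vartheta ZZ^T\Delta]+\Op(\eps^2).
\end{equation}

Fix unit vectors $a,b$, and put
\[
h=v^2a^TMZ,\qquad f=v'^2Z'^TWb,\qquad D=Z^T\Delta z' .
\]
Apply Lemma \ref{Tools}(iii) with $\Psi=\vartheta/\eps$, for which $\Psi-\Psi^{(i)}=-\eps\hat v_i(z^TW^{(i)}Z_i)^2$. In each summand replace $\hat v_i$ by $v_i$, rename $Z_i$ as $Z'$, and replace $W^{(i)}$ by $W$. Since $z^TWZ'=\alpha+D+\Op(\eps)$, the result is
\begin{equation}\label{three}
\eps^{-1}\E[h\vartheta Z^T\Delta b]=\E[h\alpha^3f]+2\E[h\alpha^2fD]+\E[h\alpha fD^2]+\Op(\eps).
\end{equation}
By Lemma \ref{Tools}(i), $\E_{\rm s}f=v'^2Z'^TMb+\Op(\eps)$ and $\E_{\rm s}[fD]\prec\eps$. This evaluates the first two terms.

For the third term, apply Lemma \ref{Tools}(iii) with the vector $z'$ and $\Psi=fD$:
\[
\E[h\alpha fD^2]=-\eps\sum_i\E\Big[h\alpha\alpha_iv_i(Z_i^TW^{(i)}z')\big\{f(D-D^{(i)})+(f-f^{(i)})D^{(i)}\big\}\Big]+\Op(\eps).
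\]
We show that each expectation in the sum is $\Op(\eps^2)$. We have
\[
D-D^{(i)}=-\eps\hat v_i(z^TW^{(i)}Z_i)(Z_i^TW^{(i)}z').
\]
The first part of the integrand therefore has the form $\eps\alpha f_1f_2$, where $f_1\prec1$ does not depend on $Z'$ and $f_2\prec1$ does not depend on $Z$. By Bessel's inequality,
\[
\E_Z\E_{Z'}[\alpha f_1f_2]=\eps\,\E_Z[f_1Y]^TA\,\E_{Z'}[f_2Y']\prec\eps .
\]
In the second part, $(Z_i^TW^{(i)}z')(f-f^{(i)})\prec\eps$ does not depend on $Z$, and $h\alpha\alpha_iv_i$ depends only on $Z,Z',Z_i$. Integrating over the other samples gains a factor $\eps$, by Lemma \ref{Tools}(i). Thus the third term in (\ref{three}) is $\Op(\eps)$.

The right side of (\ref{meaneq}) is consequently $\eps\cC+\Op(\eps^2)$, where
\[
\cC=M\,\E[v^2v'^2\alpha^3ZZ'^T]\,M .
\]
This matrix is positive semidefinite, and $\tr\cC=\E[v^2v'^2\alpha^3Z^TM^2Z']\le C\sqrt N$. By (\ref{R1}), $\|\cS(\cC)\|\le C\tr\cC/N\le C\eps$. Hence $(I-\cS)(\E\Delta-\eps\cC)\prec\eps^2$, and Lemma \ref{Linear} gives $\E\Delta=\eps\cC+\Op(\eps^2)$. Finally, $\eps x^T\cC x=\kappa/(N\tau)$.
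\end{proof}

\begin{Proposition}\label{CLT}
For every $\iota>0$, $\rho\big(\sqrt N(F-\E F)/s,\mathcal N(0,1)\big)\le C_\iota N^\iota(Ns^4)^{-1/5}$.
\end{Proposition}
\begin{proof}
\emph{Two overlapping samples.} Let $t\in\{0,1/N,\dots,1\}$. Let $\tilde W$ be a copy of $W$ that shares the first $tN$ samples and uses fresh ones for the rest. Define
\[
U=Z^TWx,\qquad\tilde U=Z^T\tilde Wx,\qquad r_t(Z)=\E_{\rm s}[U\tilde U],\qquad w_t(Z)=t\,\E_{Z'}[v'^2\alpha^2r_t(Z')].
\]
Apply Lemma \ref{Tools}(iii) with $b=x$ and $\Psi=f(U,\tilde U)$, where $f$ is a monomial of degree at most three. We have
\[
U-U^{(i)}=-\eps v_i(z^TW^{(i)}Z_i)(Z_i^TW^{(i)}x)+\Op(\eps^2).
\]
The analogous formula holds for $\tilde U$ if $i\le tN$. Otherwise $\tilde U$ does not involve $Z_i$. Expand $f$ to first order around the values with sample $i$ deleted, rename $Z_i$ as $Z'$, and restore the deleted sample. This gives
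\[
\E_{\rm s}[(U-\bar e)f]=\E_{\rm s}[\Phi\,\partial_1f+t\tilde\Phi\,\partial_2f]+\Op(\eps),
\]
where
\[
\tilde\Phi=\E_{Z'}\big[v'^2\alpha\,(Z'^T\tilde Wz)(Z'^TWx)(Z'^T\tilde Wx)\big]
\]
and $\Phi$ is the same expression with $\tilde W=W$.

Lemma \ref{Tools}(ii), applied conditionally on $Z$, gives $\tilde\Phi-\E_{\rm s}\tilde\Phi\prec\eps$. In $\E_{\rm s}\tilde\Phi$ write $Z'^T\tilde Wz=\alpha+Z^T(\tilde W-M)z'+\Op(\eps)$. The middle term contributes $\Op(\eps)$ by Lemma \ref{Tools}(i). Thus $t\tilde\Phi=w_t+\Op(\eps)$, and likewise $\Phi=w_1+\Op(\eps)$. Hence
\[
\E_{\rm s}[(U-\bar e)f]=w_1\E_{\rm s}\partial_1f+w_t\E_{\rm s}\partial_2f+\Op(\eps).
\]
The same holds with $U$ and $\tilde U$ interchanged. These are the moment recursions of a Gaussian pair with means $\bar e$, variances $w_1$ and covariance $w_t$. Induction on the degree gives
\[
r_t=\bar e^2+w_t+\Op(\eps),\qquad \E_{\rm s}[U^2\tilde U^2]=r_1^2+2r_t^2-2\bar e^4+\Op(\eps).
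\]
Since $vw_t=t\cK(vr_t)$ and $\|\cK\|\le1-c$, the first relation implies $\|vr_t-g_t\|_2\prec\eps$. Apply Lemma \ref{Tools}(ii) to $\E_Z[v^2U^2\tilde U^2]$, $\E_Z[vU^2]$ and $\E_Z[v\tilde U^2]$. The second relation then gives
\begin{equation}\label{cov}
\operatorname{Cov}_Z(vU^2,v\tilde U^2)=\Var g_1+2\E g_t^2-2\E\bar\varphi^2+\Op(\eps).
\end{equation}

\emph{The martingale.} Let $\E_k$ integrate over all samples other than $Z_1,\dots,Z_k$. By (\ref{SM}), $\sqrt N(F-\E F)=\sum_k\xi_k$, with martingale differences
\[
\xi_k=-\eps(\E_k-\E_{k-1})\big[\hat v_k(Z_k^TW^{(k)}x)^2\big]\prec\eps .
\]
Replace $\hat v_k$ by $v_k$, rename $Z_k$ as $Z$, and restore the deleted sample. With $t=(k-1)/N$, we get
\[
N\E_{k-1}\xi_k^2=\Var_Z\big(\E_{k-1}[vU^2]\big)+\Op(\eps)=\E_{k-1}\operatorname{Cov}_Z(vU^2,v\tilde U^2)+\Op(\eps).
\]
The last step uses the conditional independence of $W$ and $\tilde W$ given their shared samples.

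The function $t\mapsto\E g_t^2$ has a bounded derivative. By the spectral theorem and the identity $\int_0^1(1-ta)^{-2}dt=(1-a)^{-1}$, its integral is $\E[\bar\varphi g_1]$. Since $g_1-\bar\varphi=\cK g_1$, averaging (\ref{cov}) over $k$ yields
\[
\sum_k\E_{k-1}\xi_k^2=s^2+\Op(\eps).
\]
By \cite{Haeusler}, any martingale differences $\xi'_k$ satisfy, with an absolute constant,
\[
\rho\Big(\sum_k\xi_k',\mathcal N(0,1)\Big)\le C\Big\{\sum_k\E\xi_k'^4+\E\Big(\sum_k\E_{k-1}\xi_k'^2-1\Big)^2\Big\}^{1/5}.
\]
For $\xi_k'=\xi_k/s$, both terms in braces are $\Op(1/(Ns^4))$.
\end{proof}

\subsection{Proofs of Corollary \ref{Old} and Proposition \ref{LogConcave}:}\label{AppRest}
\emph{Corollary \ref{Old}.} Here $Y$ is not normalized. By A-3, $\psi_u$ and $\nabla_\theta\psi_u$ are quadratic polynomials whose coefficients are continuous in the parameter. By A-4, $u(X)(1+|X|^2)$ has bounded fourth moments. By A-6 and Scheff\'e's lemma, $P_\theta\to P_{\theta_0}$ in total variation. Uniform integrability gives $\E_\theta YY^T\to G_u$ and, by (\ref{unbiased}),
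\[
\sqrt N\mu=-\int_0^1\E_\theta\big[u(X)\nabla_\theta\psi_u(X;\theta_0+th/\sqrt N)\big]h\,dt\longrightarrow F_uh .
\]
Since $G_u$ is non-singular, B-1 holds with a fixed constant for large $N$, and $\lambda\to h^TF_uG_u^{-1}F_uh$. The two bounds of Proposition \ref{Four} give (\ref{old}). \qed

\medskip
\emph{Proposition \ref{LogConcave}.} By \cite{CW}, a non-zero polynomial $P$ of degree at most two in a log-concave vector satisfies
\[
\|P\|_q\le C_q\|P\|_1,\qquad\Pr[|P|\le t\|P\|_2]\le C\sqrt t,
\]
with constants independent of the dimension and of the law. Each $\ell\in\cL$ equals $uP$ for such a polynomial. Also, $1/u$ is such a polynomial, with mean at most $2$. Hence
\[
\|\ell\|_q\le C_q\|P\|_1\le C_q\|\ell\|_2\|1/u\|_2\le C_q'\|\ell\|_2 .
\]
Since $\|\ell\|_2\le\|P\|_2$,
\[
\Pr[|\ell|\le t\|\ell\|_2]\le\Pr[u\le\sqrt t]+\Pr[|P|\le\sqrt t\|P\|_2]\le2\sqrt t+Ct^{1/4}.
\]
Choose $t=t_0$ so that the right side is smaller than $\min(1/2,1-\gamma)$. \qed

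\subsection{Auxiliary lemmas:}
Lemmas \ref{Stable}--\ref{Lind} use only the assumptions of Proposition \ref{Weight}, except where B-2 is named.

\begin{Lemma}\label{Stable}
If $cI\preceq B_j\preceq CI$ and $\|H(B_j)-B_j^{-1}\|\le a$ for $j=1,2$, then $\|B_1-B_2\|\le C'a$.
\end{Lemma}
\begin{proof}
Let $t\ge1$ be the least number with $B_1\preceq tB_2$ and $B_2\preceq tB_1$. It is bounded by a constant. Since $tv_{tB}-v_B\ge(t-1)v_{tB}^2$, relation (\ref{R2}) gives
\[
tH(B_1)\succeq tH(tB_2)\succeq H(B_2)+c(t-1)I .
\]
Hence $tB_1^{-1}\succeq B_2^{-1}+[c(t-1)-Ca]I$, and the same holds with the indices exchanged. A positive bracket would contradict the minimality of $t$. Thus $t-1\le C'a$.
\end{proof}

\begin{Lemma}\label{Linear}
For symmetric $B$ and $k\ge0$, $\|\cS^k(B)\|\le C(1-c)^k\|B\|$. In the augmented case we assume that $N$ is large.
\end{Lemma}
\begin{proof}
For $Z=Y$, (\ref{R2}) gives $\cS(M)=M-M\E[v^2ZZ^T]M\preceq(1-c)M$. In the augmented case, (\ref{block}) adds a term of norm at most $C/N$, which is absorbed by decreasing $c$. The map $\cS$ preserves the semidefinite order. So $-M\preceq B\preceq M$ implies $\pm\cS^k(B)\preceq(1-c)^kM$.
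\end{proof}

Lower bounds of the following type, for aspect ratios close to one, are due to Yaskov \cite{Yaskov}. We prove the version we need.

\begin{Lemma}\label{Least}
For large $N$, with probability at least $1-C\exp(-cN)$, both $\hat\Sigma$ and a given $\hat\Sigma^{(i)}$ are at least $cI$. Consequently $\E\|W\|^q+\E\|W^{(i)}\|^q\le C_q$ for all $q$.
\end{Lemma}
\begin{proof}
Fix $a>0$ such that $N_1=\lfloor(1-2a)N\rfloor$ satisfies $(m+1)/N_1\le1-\delta-2a$ for large $N$. Let $V=N^{-1}\sum_{i\le N_1}Z_iZ_i^T$ and $B=(V+\eta_0I)^{-1}$. The constant $\eta_0>0$ is chosen last, and the numbered constants below do not depend on it.

The trace of (\ref{Res}), for $N_1+1$ samples and with $\eta_0$ in place of $\eta$, gives $\E v_B\ge\delta+2a$ for $Z$ independent of $B$. By (\ref{R3}), there is $C_0$ such that $\E_Zv_B\le\delta+a$ whenever $\tr B\ge C_0N$. Therefore $\Pr[\tr B<C_0N]\ge a$. Replacing one sample changes $\tr B$ by at most $1/\eta_0$. By the bounded difference inequality, $\tr B\le C_1N$ outside an exponentially unlikely event, where $C_1=C_0+1$.

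Condition on such a $V$. Let $\Pi$ project onto its eigenvectors with eigenvalues at most $\eta_0$, and put $V_0=V+\eta_0\Pi$. Then
\[
\operatorname{rank}\Pi\le2\eta_0C_1N,\qquad V_0\succeq\eta_0I,\qquad\tr V_0^{-1}\le2C_1N .
\]
Add $\lfloor aN\rfloor$ further terms $Z_iZ_i^T/N$ one at a time, obtaining $V_1,V_2,\dots$ and finally $V_*$. For a unit vector $b$, put $f_k=b^TV_k^{-1}b\le|V_k^{-1}b|$. If $Z$ is the next sample, then
\[
f_k-f_{k+1}=\frac{(b^TV_k^{-1}Z)^2}{N+Z^TV_k^{-1}Z}.
\]
By the Paley--Zygmund and Markov inequalities, this is at least $c_1f_k^2/N$ with conditional probability at least $c_1$. In that case $1/f_k$ increases by at least $c_1/N$, and it never decreases. Azuma's inequality gives $b^TV_*^{-1}b\le C_2$ except with probability $\exp(-c_2N)$.

For small $\eta_0$, the unit sphere in the range of $\Pi$ has a $1/4$-net with at most $9^{\operatorname{rank}\Pi}\le\exp(c_2N/2)$ points. A union bound gives $\|\Pi V_*^{-1}\Pi\|\le2C_2$, that is, $\Pi\preceq2C_2V_*$. If also $\eta_0\le1/(4C_2)$, then
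\[
V_*-\eta_0\Pi\succeq V_*/2\succeq\eta_0I/2 .
\]
The left side is a sum of at most $(1-a)N$ terms of $\hat\Sigma$, which can be chosen to avoid the index $i$. The moment bounds follow because $\|W\|$ and $\|W^{(i)}\|$ never exceed $N^2$.
\end{proof}

\begin{Lemma}\label{Iso}
Let $N$ be large. For $q=2$, and under B-2 for all $q$, deterministic vectors $a,b$ satisfy
\[
\|a^T(W-M)b\|_q+\|a^T(W^{(i)}-M)b\|_q\le C_q\eps|a||b| .
\]
Moreover, $\|\hat v_i-v_i\|_q\le C_q\eps$. If $Z=Y$, then $\|\hat v_i-v_i\|_q\le C_q\eps m/N$.
\end{Lemma}
\begin{proof}
By (\ref{SM}) and Lemma \ref{Least}, $\|a^T(W-W^{(i)})b\|_q\le C_q|a||b|/N$. By (\ref{Burk}), the first claim holds with $B=\E W^{(1)}$ in place of $M$. Conditioning on $Z_1$ then gives $\|\hat v_1-v_B(Z_1)\|_2\le C\eps$. Taking expectations in (\ref{Res}) yields $\|H(B)B-I\|\le C\eps$.

Jensen's inequality and Lemma \ref{Least} give $I/2\preceq B\preceq CI$. Also $\|H(M)-M^{-1}\|\le C/N$, by (\ref{fixed}) or (\ref{block}). Lemma \ref{Stable} gives $\|B-M\|\le C\eps$, which proves the first claim. The other claims follow by conditioning on $Z_i$ and using (\ref{R1}) and (\ref{block}).
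\end{proof}

\begin{Lemma}\label{Lind}
Let $\zeta\le1$. Suppose that $S$ is within $L^1$ distance $C\sqrt d\,\zeta^{1/4}$ either of $m+Q$ or of a $\chi^2_m(\lambda)$ variable. Then $\rho(S,\chi^2_m(\lambda))\le C'\zeta^{1/14}$.
\end{Lemma}
\begin{proof}
Put $a=\zeta^{1/7}$. Let $f$ decrease smoothly from $1$ to $0$ over an interval of length $a\sqrt d$, with $k$th derivative bounded by $C(a\sqrt d)^{-k}$ for $k\le3$. By Relation \ref{Anti}, it suffices to show that $|\E f(S)-\E f(\chi_m^2(\lambda))|\le C\zeta^{1/14}$. An $L^1$ error of the stated size contributes at most $C\zeta^{1/4}/a\le C\zeta^{1/14}$. It remains to treat $S=m+Q$.

Replace the $Y_i$ one at a time by independent $\mathcal N(\mu,I-\mu\mu^T)$ vectors. The variable $Q$ depends on $Y_i$ only through $2Y_i^T\bar Y^{(i)}$. The first two conditional moments of this term are unchanged. Its third absolute moment is at most $C\zeta^{3/2}$, since (\ref{Burk}) gives $\|\bar Y^{(i)}\|_4\le C\sqrt\zeta$ at every stage. By Taylor's formula the total error is at most $CN^{-1/2}a^{-3}\le C\zeta^{1/14}$.

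For Gaussian vectors, $m+Q=N|\bar Y|^2-N^{-1}\sum_i(|Y_i|^2-m)$, and the last term has $L^2$ norm at most $\sqrt{6m/N}$. With independent standard normal $\nu_k$,
\[
N|\bar Y|^2=\big(\sqrt\lambda+\sqrt{1-\lambda/N}\,\nu_1\big)^2+\nu_2^2+\dots+\nu_m^2 .
\]
This is within $(2\sqrt\lambda+1)\lambda/N$ of a $\chi^2_m(\lambda)$ variable in $L^1$. Both errors are at most $C\sqrt{d\zeta}$.
\end{proof}

\begin{Lemma}\label{Tools}
Assume B-2 and B-3, and use the notation of Appendix \ref{AppMain}. Let $b\prec1$ be a vector that depends neither on $Z$ nor on the samples.
\begin{itemize}
\item[(i)] If $f\prec1$ does not depend on $Z$, then $\E_{\rm s}[fZ^T\Delta b]\prec\eps$. The same holds with $W^{(i)}-M$ in place of $\Delta$ and with $Z_i$ left unintegrated.
\item[(ii)] Let $k\le4$, let each $W_j$ be $W$ or $\tilde W$, and let $b_1,\dots,b_k$ and the function $h$ be deterministic. Then $\Phi=\E_Z[h(Z)\prod_{j\le k}Z^TW_jb_j]$ satisfies $\Phi-\E\Phi\prec\eps\|h\|_2\prod_j|b_j|$.
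\item[(iii)] Let $\Psi\prec1$. Suppose that $\Psi^{(i)}$ does not depend on $Z_i$ and that $\Psi-\Psi^{(i)}\prec\eps$, uniformly in $i$. Then
\[
\E_{\rm s}[\Psi Z^T\Delta b]=-\eps\sum_{i=1}^N\E_{\rm s}\big[v_i\alpha_i(Z_i^TW^{(i)}b)(\Psi-\Psi^{(i)})\big]+\Op(\eps).
\]
\end{itemize}
\end{Lemma}
\begin{proof}
(i) By Lemma \ref{Iso},
\[
|\E_{\rm s}[f\Delta b]|=\sup_{|a|=1}\E_{\rm s}[f\,a^T\Delta b]\le C\eps|b|(\E_{\rm s}f^2)^{1/2}\prec\eps .
\]
The vector on the left is independent of $Z$, which gives the claim. The proof for $W^{(i)}$ is identical.

(ii) Normalize $\|h\|_2=|b_j|=1$. By B-2, $\Phi$ is a multilinear form of bounded norm in the vectors $W_jb_j$. Delete one sample $Z_i$ from every $W_j$ that contains it, and expand by (\ref{SM}). Each increment $(W_j-W_j^{(i)})b_j$ is $\Op(\eps)$, so terms with two or more increments are $\Op(1/N)$. A term with one increment is bounded by $N^{-1}|Z_i^TW_j^{(i)}b_j||Z_i^Ty|$, where $y\prec1$ is independent of $Z_i$. It is therefore also $\Op(1/N)$. Apply (\ref{Burk}) to the at most $2N$ samples.

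(iii) We first note that $\hat\Sigma\prec1$. The matrix Chernoff inequality \cite{Tropp} concerns independent positive semidefinite $n\times n$ matrices of norm at most $R$ whose sum has mean at most $I$. It states that the norm of the sum exceeds $t\ge3$ with probability at most $n(3/t)^{t/R}$. Apply it to the terms of $\hat\Sigma$ truncated at $R=N^\iota$, with $t=N^{2\iota}$. By (\ref{R1}), truncation occurs with probability smaller than any power of $N$, and $\tr\hat\Sigma\prec N$. This proves $\hat\Sigma\prec1$.

Let $a_i=(\hat v_i-v_i)Z_i^TW^{(i)}b\prec\eps$. Then
\[
\Big|N^{-1}\sum_ia_iZ_i\Big|^2\le\|\hat\Sigma\|\,N^{-1}\sum_ia_i^2\prec\eps^2 .
\]
Multiply (\ref{Res}) by $M$ on the left and by $b$ on the right. The last bound and $(W-W^{(i)})b\prec\eps$ give
\[
\Delta b=-N^{-1}\sum_i(v_iMZ_iZ_i^T-I)W^{(i)}b+\Op(\eps).
\]
The remainder is independent of $Z$, so its product with $\Psi Z^T$ is $\Op(\eps)$. The $i$th summand has mean zero over $Z_i$, so in that summand we may replace $\Psi$ by $\Psi-\Psi^{(i)}$. Finally, by (\ref{block}),
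\[
N^{-1}Z^T(v_iMZ_iZ_i^T-I)W^{(i)}b=\eps v_i\alpha_i(Z_i^TW^{(i)}b)+\Op(1/N).
\]
After multiplication by $\Psi-\Psi^{(i)}$, these $N$ errors sum to $\Op(\eps)$.
\end{proof}

\subsection{Useful relations and identities:}
\begin{Relation}
Let $B\succeq0$ be non-zero, $\ell\in\cL$ and $0<r<1$. Then, whenever the constants are defined,
\begin{align}
\|Z^TBZ\|_q&\le K_{2q}^2\tr B,\label{R1}\\
\E[v_B^2\ell^2]&\ge(1+K_4^4\tr B/N)^{-2}\,\E\ell^2,\label{R2}\\
\E v_B&\le\frac\delta{1-r}+\frac N{rt_0^2\tr B}.\label{R3}
\end{align}
\end{Relation}
\begin{proof}
Write $B=\sum_kb_ka_ka_k^T$ with orthonormal $a_k$. Minkowski's inequality gives (\ref{R1}). Jensen's inequality under the probability weight $\ell^2/\E\ell^2$ gives (\ref{R2}). For (\ref{R3}), the variable $\Xi=\sum_kb_k\mathbf 1\{|a_k^TZ|\le t_0\}/\tr B$ has mean at most $\delta$, and $Z^TBZ\ge t_0^2(1-\Xi)\tr B$. Split the expectation according to whether $\Xi>1-r$.
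\end{proof}

\begin{Relation}
Let $f$ be a function of independent variables, and let $f^{(i)}$ not depend on the $i$th one. The $i$th Doob martingale difference of $f$ has $L^q$ norm at most $2\|f-f^{(i)}\|_q$. For $q\ge2$, Burkholder's inequality therefore gives
\begin{equation}\label{Burk}
\|f-\E f\|_q^2\le C_q\sum_i\|f-f^{(i)}\|_q^2 .
\end{equation}
\end{Relation}

\begin{Relation}
The Sherman--Morrison formula and $(\hat\Sigma+\eta I)W=I$ give
\begin{gather}
W-W^{(i)}=-N^{-1}\hat v_iW^{(i)}Z_iZ_i^TW^{(i)},\label{SM}\\
I=\eta W+N^{-1}\sum_i\hat v_iZ_iZ_i^TW^{(i)}.\label{Res}
\end{gather}
The trace of the last term in (\ref{Res}) is $\sum_i(1-\hat v_i)$.
\end{Relation}

\begin{Relation}\label{Anti}
For $0<a\le1$, the law $\chi^2_m(\lambda)$ gives mass at most $C\sqrt a$ to any interval $J$ of length $l=a\sqrt d$.
\end{Relation}
\begin{proof}
If $m\ge\max(3,\lambda)$, use the independent summand $\chi^2_{m-1}$, whose density is at most $C/\sqrt d$. Otherwise $d\le3+2\lambda$, and we use the summand $(\sqrt\lambda+\nu_1)^2$. The set $\{y:y^2\in J\}$ has Lebesgue measure at most $2\sqrt l$, which settles the case $\lambda\le1$. For $\lambda>1$, its part with $|y|\ge\sqrt\lambda/2$ has measure at most $2l/\sqrt\lambda$. On the remaining part, the density of $\sqrt\lambda+\nu_1$ is at most $\exp(-\lambda/8)$.
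\end{proof}

\end{document}
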